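# Laplace Noise Sources for Data Cubes: Random Spheres Beat Cuboids in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to publish a data cube under $\epsilon$-differential privacy is to add Laplace noise to selected cuboids and derive the other cuboids from them. We ask whether cuboids are the right things to measure. We allow any fixed list of linear queries with Laplace noise and linear unbiased reconstruction, and study the maximum cell variance of the full cube with $d$ dimensions of cardinality $n$. Among translation-invariant strategies, we show that weighted cuboids with least-squares consistency are optimal up to a polylogarithmic factor in the cube size. Their variance grows by a factor $(1+(\sqrt n-1)/\sqrt{n+1})^2$ per dimension. We then show that, for every fixed $n\ge2$, all such strategies are exponentially suboptimal as $d\to\infty$: counts over randomly centered Hamming spheres have a strictly smaller growth rate. For binary dimensions the rate drops from about $1.535$ to about $1.519$. Finally, we use hypercontractivity to show that every strategy in our class has rate at least $4-O(\log\log n/\log n)$, whereas singular value bounds cannot exceed $2$. The exact optimal rate for fixed $n$ remains open.

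**Categories and Subject Descriptors:** H.2.7 [Database Administration]: Security, integrity, and protection

**General Terms:** Algorithms, Theory

**Keywords:** data cube, differential privacy, matrix mechanism, hypercontractivity

## 1. INTRODUCTION

A survey with $d$ categorical questions has $2^d$ cross-tabulations, or *cuboids*, which together form its *data cube*. Each respondent contributes to every cuboid. An agency that wants to publish the whole cube privately must therefore decide where to spend its privacy budget.

Suppose every question has two answers, and measure variance in units of $2/\epsilon^2$. Adding Laplace noise to each cuboid separately gives variance $4^d$. Adding noise only to the most detailed cuboid and summing its cells gives variance $2^d$ for the grand total. Ding, Winslett, Han, and Li [6] proposed an intermediate approach. They select some cuboids as *noise sources*, roll them up to obtain the rest, and enforce consistency by least squares.

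Later work refined the selection and weighting of the measured cuboids [13, 17, 23]. With Gaussian noise, nothing better exists for the full cube: measuring all cuboids equally and applying least squares is an optimal linear strategy (see Section 5). One might expect cuboids to be the right sources under Laplace noise too. At the least, one might expect a good strategy to treat the values of a nominal dimension symmetrically. We show that both expectations fail in high dimension.

**Contributions.** Our results concern nonadaptive Laplace measurements with linear unbiased reconstruction, that is, the Laplace matrix mechanism [11].

First, for the full cube with arbitrary cardinalities, we determine the best variance obtainable from weighted cuboids, up to a polylogarithmic factor in the cube size. We do this with and without consistency. No translation-invariant strategy improves on consistent cuboids by more than such a factor.

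Second, for equal cardinalities $n$, we construct a strategy that beats every translation-invariant one by a factor exponential in $d$. It counts the rows that differ from a randomly chosen record in exactly $r$ of some selected dimensions.

Third, we prove a lower bound for arbitrary real strategies. It exceeds the Gaussian optimum exponentially for every fixed $n$, and its rate tends to $4$ as $n$ grows. Thus the best Laplace strategy for the $|\mathcal L|=2^d$ cuboids has variance $|\mathcal L|^{2-o(1)}$ as $n\to\infty$, uniformly in $d$. The singular value bound [12] gives at most $|\mathcal L|$.

**Organization.** Section 2 defines the problem. Section 3 treats cuboids and other symmetric sources, Section 4 introduces random spheres, and Section 5 gives the general lower bound. Section 6 compares the rates and discusses limitations. Section 7 covers related work. All proofs are in the Appendix.

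## 2. BACKGROUND AND PROBLEM

### Data Cubes

A fact table has $d$ dimensions with cardinalities $n_1,\dots,n_d\ge2$. We identify the values of dimension $i$ with an arbitrary abelian group of order $n_i$. A row is then an element of the product group $X$, of size $N=\prod_i n_i$.

For $S\subseteq[d]$, the cuboid $S$ has $n_S=\prod_{i\in S}n_i$ *cells*, each obtained by fixing the values in $S$. The *base cuboid* is $[d]$. Unless stated otherwise, the set $\mathcal L$ of cuboids to be published contains all $2^d$ of them.

Inner products and norms of functions on $X$ use the uniform probability measure. The characters $\chi$ of $X$ form an orthonormal basis. The *support* of $\chi$ is the set of dimensions on which it depends. Given numbers $y_1,\dots,y_d$, we write $y(\chi)=\prod_{i\in\operatorname{supp}\chi}y_i$.

### Laplace Strategies

An algorithm is *$\epsilon$-differentially private* ($\epsilon$-DP) if inserting or deleting one row changes the probability of every output event by a factor of at most $e^\epsilon$.

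*Definition 1.* A *strategy* $\mathcal A$ is a finite list of functions $a:X\to\mathbb R$. Its *sensitivity* is $\Delta=\max_x\sum_{a\in\mathcal A}|a(x)|$.

For each $a\in\mathcal A$, we release the sum of $a$ over the rows of the table plus independent $\mathrm{Lap}(\Delta/\epsilon)$ noise. This is $\epsilon$-DP [7]. For a function $f$, let
$$v(f)=\min\Big\{\sum_a|c_a|^2 : f=\sum_a c_a\,a\Big\},$$
with $v(f)=\infty$ if there is no such representation. The best linear unbiased estimate of a real query $f$ has variance $2\Delta^2v(f)/\epsilon^2$. Fitting the base counts by least squares attains this for all cells at once, and the resulting cube is consistent.

The *precision operator* of $\mathcal A$ is $Jg=\sum_a\langle g,a\rangle a$. If $\mathcal A$ spans all functions, then $v(f)=\langle f,J^{-1}f\rangle$. We write $\succeq$ for the positive semidefinite order.

### Problem Description

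*Problem 1.* Find a strategy minimizing
$$\mathrm{noise}(\mathcal A)=\Delta^2\max_c v(\mathbf 1_c),$$
where $c$ ranges over the cells of the cuboids in $\mathcal L$.

This is the BOUND MAX VARIANCE problem of [6] with arbitrary sources, in units of $2/\epsilon^2$. The following lemma translates it into a problem about characters. Put
$$\tau(\chi)=\prod_{i\in\operatorname{supp}\chi}(n_i+1)^{-1/2}.$$

**LEMMA 1.** *Let $\mathcal A$ span all functions, and let $V$ be the maximum of $v(\mathbf 1_c)$ over the full cube.*

*(a) If $J\succeq\operatorname{diag}(\tau(\chi)^2)$ in the character basis, then $V\le1$.*

*(b) For all $y_i\in[0,1]$ and $p>0$,*
$$\sum_\chi y(\chi)\,v(\chi)^{-p/2}\ \ge\ V^{-p/2}\prod_{i}\Big(1+\frac{(n_i-1)\,y_i}{(n_i+1)^{p/2}}\Big).$$

## 3. SYMMETRIC NOISE SOURCES

### 3.1 Cuboids with Roll-Up Only

A *cuboid strategy* gives each cuboid $T$ a weight $w_T\ge0$ and measures $w_T\mathbf 1_c$ for every cell $c$ of $T$. Its sensitivity is $\sum_Tw_T$. The selection algorithms of [6] use equal nonzero weights, and their Section 7.2 allows unequal ones. They evaluate a selection by computing each cuboid from a single source:
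$$\mathrm{rollup}(w)=\Big(\sum_Tw_T\Big)^2\max_S\ \min_{T\supseteq S}\frac{n_T}{n_S\,w_T^2}.$$

**THEOREM 1.** *Let $Q_{\rm roll}=\prod_i(2-1/\sqrt{n_i})^2$. Every choice of weights has $\mathrm{rollup}(w)\ge Q_{\rm roll}$. Some choice has $\mathrm{rollup}(w)=O(Q_{\rm roll}\log^4N)$.*

### 3.2 Consistency and Symmetry

Least squares can obtain different characters of one cuboid from different sources. Weights chosen with this in mind give a smaller rate. That rate is optimal in a much larger class.

*Definition 2.* A strategy is *symmetric* (translation-invariant) if, for every $z\in X$, the map $a\mapsto a(\cdot+z)$ permutes its queries up to sign.

Every cuboid strategy is symmetric. So are weighted Fourier queries on binary dimensions [2, 23] and all strategies that are unchanged by relabeling the values of each dimension. If the cardinalities are powers of two, bitwise addition also makes binary trees [9] and Haar wavelets [21] symmetric, provided weights depend only on the level.

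**THEOREM 2.** *Let*
$$Q_{\rm sym}=\prod_i\Big(1+\frac{\sqrt{n_i}-1}{\sqrt{n_i+1}}\Big)^2 .$$
*Every symmetric strategy has noise at least $Q_{\rm sym}$. Some cuboid strategy has noise $O(Q_{\rm sym}\log^4N)$.*

Each factor of $Q_{\rm sym}$ is strictly smaller than the corresponding factor of $Q_{\rm roll}$. For a fixed common cardinality, consistency therefore improves the optimum exponentially in $d$.

## 4. BREAKING SYMMETRY WITH RANDOM SPHERES

In this section all cardinalities equal a fixed $n\ge2$. We write $f\lesssim g$ if $f\le C_n\,d^{\,C}g$, where $C$ is an absolute constant and $C_n$ depends only on $n$.

### 4.1 A Sphere Source

Consider $j\le d$ dimensions. Let $B\subseteq\mathbb Z_n^j$ be the set of points with exactly $r$ nonzero coordinates. Put $b=|B|$ and $\ell=\lceil16d\ln n\rceil$. A *sphere source* has two parts.

1. (*Cells*) Measure each of the $n^j$ cells with weight $1$.
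2. (*Spheres*) If $b\ge\ell$, select each center $z$ independently with probability $\sqrt{\ell/b}$. Measure the indicator of each selected sphere $z+B$ with weight $1/\sqrt{b\ell}$.

The centers are public and do not depend on the table. Sampling helps because sensitivity is linear in a query's weight while precision is quadratic. The sampled spheres need not span any character exactly. The cell measurements correct the discrepancy.

To state the guarantee, let $K_{j,k}$ be the sum of the $D_{j,k}=\binom jk(n-1)^k$ characters of $\mathbb Z_n^j$ with support size $k$. This is a Krawtchouk polynomial. Let $P_k$ project onto the span of those characters, and define
$$\gamma(j,k)=n^{-j/4}\,\|K_{j,k}\|_4 .$$

**LEMMA 2.** *For all $0\le k\le j\le d$ there is a radius $r$ such that, with probability at least $1/3$, the sphere source has sensitivity at most $7$ and*
$$J\ \succeq\ \frac{1}{2\sqrt{\ell(d+1)}}\Big(\frac{\gamma(j,k)}{D_{j,k}}\Big)^2P_k .$$

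**EXAMPLE 4.1.** Take $n=2$, $j=d$, and $k=0.3d$. Dropping $t$ dimensions from the base cuboid multiplies $v(\chi)^{-1/2}$ by $2^{t/2}$ for the characters that survive. At most a fraction $0.7^t$ of the characters of support size $k$ survive, and $0.7\sqrt2<1$. So cuboids of bounded total weight improve the precision of all these characters by at most a constant factor. In contrast, inequality (4) in the Appendix shows that spheres of radius $3$ improve it by a factor $\Omega(d)$.

### 4.2 Covering the Cube

We use separate sources for each support size.

> **Algorithm 1.** For $k=0,\dots,d$:
> 1. Choose $j\in\{k,\dots,d\}$ maximizing $\gamma(j,k)$.
> 2. Greedily choose $j$-subsets of $[d]$ until every $k$-subset lies in one of them.
> 3. Sample sphere sources until one satisfies Lemma 2. Multiply its weights by the factor that turns that lemma's guarantee into $J\succeq(n+1)^{-k}P_k$.
> 4. Add a copy of this source on each chosen $j$-subset.

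The expected running time is polynomial in $N$.

**THEOREM 3.** *Fix $n\ge2$, and let $\theta$ be the unique positive root of*
$$(1+(n-1)\theta)^4+(n-1)(1-\theta)^4=n^2. \tag{1}$$
*Then $\theta<1/(\sqrt n+1)$, and Algorithm 1 produces a strategy with*
$$\mathrm{noise}(\mathcal A)\ \lesssim\ \Big(1+\frac{(n-1)\theta}{\sqrt{n+1}}\Big)^{2d}.$$
*Hence there is $c_n>0$ such that, for all sufficiently large $d$, its noise is at most $e^{-c_nd}$ times that of every symmetric strategy.*

Deleting the second term of (1) would give $\theta=1/(\sqrt n+1)$ and recover $Q_{\rm sym}$. For $n=2$, the spheres replace $\sqrt2-1$ by $\theta=\sqrt{\sqrt{10}-3}$.

## 5. A LOWER BOUND FOR ALL NOISE SOURCES

We return to arbitrary cardinalities. With Gaussian noise, $\Delta^2$ is replaced by $\max_x\sum_aa(x)^2$. Giving every cuboid weight $1$ makes this quantity $2^d$ and gives $J=\prod_i(1+1/n_i)\cdot\operatorname{diag}(\tau^2)$. By Lemma 1(a), the resulting noise is at most
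$$Q_{\rm Gauss}=\prod_i\frac{2n_i}{n_i+1}.$$
This is optimal, as follows from [22] or from the case $p=2$ of our proof below. The singular value bound [12] also holds for Gaussian noise, so it cannot exceed $Q_{\rm Gauss}$.

To go further we use norms between $L^1$ and $L^2$. For $1<p\le2$, define $\rho_p(n)\in(0,1]$ by $\rho_p(2)^2=p-1$ and
$$\rho_p(n)^2=\frac{\sinh\big((1-1/p)\ln(n-1)\big)}{\sinh\big((1/p)\ln(n-1)\big)}\qquad(n\ge3).$$

**THEOREM 4.** *For every strategy and every $1<p\le2$,*
$$\mathrm{noise}(\mathcal A)\ge\prod_i\lambda_p(n_i),\qquad\text{where}\quad \lambda_p(n)=\Big(1+\frac{(n-1)\rho_p(n)^p}{(n+1)^{p/2}}\Big)^{2/p}.$$
*Moreover, $\lambda_{4/3}(n)>2n/(n+1)$ for every $n\ge2$, and $\sup_p\lambda_p(n)\ge4-O(\log\log n/\log n)$ as $n\to\infty$.*

The method also applies when only low-dimensional cuboids are published.

**THEOREM 5.** *Let $1\le k<d$, and let $\mathcal L$ be any nonempty set of cuboids with at most $k$ dimensions each. For arbitrary cardinalities, every strategy for $\mathcal L$ has*
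$$\mathrm{noise}(\mathcal A)\ \ge\ \frac{|\mathcal L|^2}{(22\ln(ed/k))^k}.$$

Measuring each cuboid of $\mathcal L$ directly has noise at most $|\mathcal L|^2$. For fixed $k$, no strategy improves on this by more than a polylogarithmic factor in $d$.

## 6. COMPARISON AND DISCUSSION

Table 1 lists the growth of the noise per dimension when all cardinalities equal $n$.

| Sources | $n=2$ | $n=4$ | $n=16$ | $n\to\infty$ |
|---|---|---|---|---|
| Cuboids, roll-up only (exact) | 1.672 | 2.250 | 3.063 | 4 |
| Consistent cuboids, or best symmetric (exact) | 1.535 | 2.094 | 2.985 | 4 |
| Random spheres (upper bound) | 1.519 | 2.069 | 2.964 | 4 |
| Any Laplace strategy (lower bound) | 1.366 | 1.768 | 2.340 | 4 |
| Gaussian noise (exact, known) | 1.333 | 1.600 | 1.882 | 2 |

**Table 1: Rounded growth rates. The lower bounds for finite $n$ use $p=4/3$.**

**Size of the gain.** In these examples the spheres gain about one percent per dimension, and our construction loses polynomial factors. Theorem 3 is an asymptotic separation. We do not claim an improvement at the ten or so dimensions of the experiments in [6].

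**Other mechanisms.** Our lower bounds do not cover adaptive measurements, nonlinear reconstruction, or other noise distributions. Some restriction is necessary. The proof of Theorem 4 bounds a fixed weighted average of the cell variances. For such an average and fixed $\epsilon$, mechanisms based on $K$-norm noise come within a polylogarithmic factor in the cube size of the Gaussian value [8, 14]. The exponential gap in Theorem 4 is therefore a cost of Laplace strategies, which pure differential privacy itself does not impose.

## 7. RELATED WORK

Ding et al. [6] introduced noise source selection and gave approximation guarantees relative to the best set of cuboids. Yaroslavtsev et al. [23] optimized unequal budgets. PriView [17] covers small cuboids by larger ones using covering designs. Our use of set cover follows [6, 17].

Li et al. [11] introduced the matrix mechanism. HDMM [13] searches numerically over restricted strategy classes, and its authors report that weighted marginals generally work best for marginal workloads. Theorem 2 determines the optimum of that class for the full cube's maximum variance, up to polylogarithmic factors. Theorem 3 shows that the class misses exponentially better strategies.

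Li and Miklau [12] proved the singular value bound and showed it to be tight for data cubes under Gaussian noise. They and [13] note that it can be loose under Laplace noise. Xiao et al. [22] and Lebeda et al. [24] give optimal Gaussian strategies for general marginal workloads.

For continual counting under Laplace noise, Arkhipov and Kalinin [1] improve on trees by a constant factor and prove a lower bound for 0/1 factorizations. Bhowmik and Hasan [3] treat arbitrary real factorizations of that workload using $p$-nuclear quantities with $p<1$. The gaps from the Gaussian value there are logarithmic in the number of queries, whereas ours are polynomial.

Our tools are standard: sampling rank-one matrices as in spectral sparsification [18, 19], and sharp hypercontractivity [4, 15, 16, 20]. Norms of binary Krawtchouk polynomials were studied by Kirshner and Samorodnitsky [10]. We prove the estimate we need directly.

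## 8. CONCLUSIONS

For the full data cube under Laplace noise, consistent cuboids attain the best growth rate among symmetric strategies. For every fixed common cardinality, random spheres attain a strictly smaller rate, and no Laplace strategy reaches the Gaussian rate. Our bounds on the best Laplace rate meet as the cardinality grows. Determining it for a fixed cardinality is open. For binary dimensions it lies between $1.36$ and $1.52$.

## APPENDIX: Proofs

We use three published results.

- **Set cover [5].** For weighted set cover on $u$ elements, the greedy cover costs at most $1+\ln u$ times the cost of any fractional cover.
- **Matrix Chernoff [19].** Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $1/\ell$, with $\mathrm EY=I$. Then $Y\succeq I/2$ with probability at least $1-me^{-\ell/8}$.
- **Hypercontractivity [4, 15, 16, 20].** For $1<p\le2$ and $\rho_i=\rho_p(n_i)$, every $f:X\to\mathbb R$ satisfies $\sum_\chi\rho(\chi)^2|\langle f,\chi\rangle|^2\le\|f\|_p^2$.

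### Proof of Lemma 1

Put $\nu_S(\chi)=n_S^{-2}\tau(\chi)^{-2}$ if $\operatorname{supp}\chi\subseteq S$, and $\nu_S(\chi)=0$ otherwise. Since $1+(n_i-1)(n_i+1)=n_i^2$, this is a product probability distribution. Under it, a coordinate $i\in S$ is nontrivial with probability $1-n_i^{-2}$, and is then uniform among the nontrivial characters.

(a) For a cell $c$ of $S$, $|\langle\mathbf 1_c,\chi\rangle|$ equals $1/n_S$ if $\operatorname{supp}\chi\subseteq S$ and $0$ otherwise. As $J^{-1}\preceq\operatorname{diag}(\tau^{-2})$, we get $v(\mathbf 1_c)\le\sum_\chi\nu_S(\chi)=1$.

(b) The functions $\sqrt{n_S}\,\mathbf 1_c$ and the characters supported in $S$ are orthonormal bases of the same space. Taking the trace of the form $v$ in both bases gives
$$n_S^{-2}\sum_{\operatorname{supp}\chi\subseteq S}v(\chi)=\frac1{n_S}\sum_{c\text{ in }S}v(\mathbf 1_c)\le V. \tag{2}$$
Thus $z(\chi)=\tau(\chi)^2v(\chi)$ satisfies $\mathrm E_{\nu_S}z\le V$ for every $S$.

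Let $\pi$ be the product distribution proportional to $y(\chi)\tau(\chi)^p$. Its coordinate $i$ is nontrivial with some probability $\pi_i\le1-1/n_i$, and is then uniform. Choose $S$ by including each $i$ independently with probability $\pi_i/(1-n_i^{-2})\le1$. Then $\pi=\mathrm E_S\,\nu_S$, so $\mathrm E_\pi z\le V$.

Jensen's inequality gives $\mathrm E_\pi z^{-p/2}\ge V^{-p/2}$. Multiplying by $\sum_\chi y(\chi)\tau(\chi)^p$, which is the product in the statement, proves (b). □

### A Rounding Lemma

**LEMMA 3.** *Suppose $x_T\ge0$ and $t(R,T)\in[N^{-1/2},N^{1/2}]$ satisfy $\sum_{T\supseteq R}x_T/t(R,T)\ge1$ for all $R\subseteq[d]$. Then there are weights with $\sum_Tw_T=O(\log^2N)\sum_Tx_T$ such that every $R$ has some $T\supseteq R$ with $w_T\ge t(R,T)$.*

*Proof.* Let $u$ range over the $O(\log N)$ integer powers of two in $[N^{-1/2},2N^{1/2}]$. The pair $(T,u)$ costs $u$ and covers those $R\subseteq T$ with $t(R,T)\le u$. Give it fractional value $2x_T/u$.

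For each $R\subseteq T$, some $u$ lies in $[t(R,T),2t(R,T)]$. So these values form a fractional cover, of cost $O(\log N)\sum_Tx_T$. Take a greedy cover, losing a factor $1+\ln2^d=O(\log N)$. Let $w_T$ be the largest $u$ selected with $T$, or zero if there is none. □

### Proof of Theorem 1

*Lower bound.* Assume $\mathrm{rollup}(w)$ is finite, and scale $w$ so that the max–min in its definition equals $1$. Then every $S$ has a $T\supseteq S$ with $w_T\sqrt{n_S/n_T}\ge1$. Put $y_S=\prod_{i\in S}(1-1/\sqrt{n_i})$. For every $T$ we have $\sum_{S\subseteq T}y_S\sqrt{n_S/n_T}=1$. Hence
$$\sum_Tw_T=\sum_Sy_S\sum_{T\supseteq S}w_T\sqrt{n_S/n_T}\ \ge\ \sum_Sy_S=\sqrt{Q_{\rm roll}}.$$

*Upper bound.* Take $t(S,T)=\sqrt{n_T/n_S}$ and $x_T=\prod_{i\notin T}(1-1/\sqrt{n_i})$. Then $\sum_{T\supseteq S}x_T/t(S,T)=1$ and $\sum_Tx_T=\sqrt{Q_{\rm roll}}$. Apply Lemma 3. □

### Proof of Theorem 2

*Upper bound.* A cuboid strategy has $J$ diagonal in the character basis, with entries $\sum_{T\supseteq\operatorname{supp}\chi}w_T^2/n_T$. Take
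$$t(R,T)=\sqrt{n_T}\prod_{i\in R}\frac1{\sqrt{n_i+1}},\qquad x_T=\prod_{i\in T}\sqrt{\frac{n_i}{n_i+1}}\ \prod_{i\notin T}\Big(1-\frac1{\sqrt{n_i+1}}\Big).$$
Expanding coordinatewise gives $\sum_{T\supseteq R}x_T/t(R,T)=1$ and $\sum_Tx_T=\sqrt{Q_{\rm sym}}$. The weights from Lemma 3 satisfy $J\succeq\operatorname{diag}(\tau^2)$, and Lemma 1(a) gives the bound.

*A coset inequality.* Put $y_i=1/(\sqrt{n_i}+1)$. We claim that every coset $W$ of a subgroup of the character group satisfies
$$\sum_{\chi\in W}y(\chi)\le\sqrt{|W|}. \tag{3}$$
We use induction on $d$, the case $d=0$ being trivial. Suppose the last coordinate takes $m\le n_d$ values on $W$. Each fiber is a coset of size $|W|/m$ in the first $d-1$ coordinates, and at most one of the $m$ values is trivial. So the sum is at most $(1+(m-1)y_d)\sqrt{|W|/m}$. Since $y_d\le1/(\sqrt m+1)$, the first factor is at most $\sqrt m$.

*Lower bound.* We may assume that $\mathcal A$ spans all functions, since otherwise its noise is infinite. Discard zero queries and split $\mathcal A$ into orbits. Each orbit consists of the translates of one query $a$ that are distinct up to sign.

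The subgroup $H=\{z:a(\cdot+z)=\pm a\}$ has index $q_a$ equal to the orbit size. The sign defines a character $\sigma$ of $H$. If $\langle a,\chi\rangle\ne0$, then $\chi$ restricts to $\sigma$ on $H$. The characters with this restriction form a coset $W_a$ of size $q_a$.

The orbit contributes exactly $q_a\|a\|_1$ to $\sum_{a'}|a'(x)|$ at every $x$. Its contribution to $J$ is diagonal, with entries $q_a|\langle a,\chi\rangle|^2\le q_a\|a\|_1^2$. Summing over one representative $a$ per orbit, we obtain
$$\Delta=\sum_aq_a\|a\|_1,\qquad v(\chi)^{-1/2}\le\sum_{a:\ \chi\in W_a}\sqrt{q_a}\,\|a\|_1 .$$
By (3), $\sum_\chi y(\chi)v(\chi)^{-1/2}\le\Delta$. Since $(n_i-1)y_i=\sqrt{n_i}-1$, Lemma 1(b) with $p=1$ gives $\Delta^2V\ge Q_{\rm sym}$. □

### Proof of Lemma 2

The function $K_{j,k}$ is real and is constant on the sphere $B$ of radius $r$. Call its value $K(r)$. All characters of support size $k$ have the same average $h$ over $B$, so $h=K(r)/D_{j,k}$ and $|h|\le1$. We show that, with probability at least $1/3$, we have $\Delta\le7$ and
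$$J\succeq\tfrac12\,n^{-j}\sqrt{b/\ell}\;h^2P_k. \tag{4}$$
If $b<\ell$, then $\Delta=1$ and $J=n^{-j}I$, which suffices. Assume $b\ge\ell$.

*Precision.* Let $\xi_z$ indicate that $z$ is selected. As a matrix indexed by cells, $J=n^{-j}M$, where
$$M=I+\frac1{b\ell}\sum_z\xi_z\,\mathbf 1_{z+B}\mathbf 1_{z+B}^{\mathsf T}.$$
The mean $\bar M=\mathrm EM$ satisfies $\bar M\succeq I$ and is diagonal in the character basis. Its eigenvalue at support size $k$ is
$$1+\frac{\sqrt{\ell/b}}{b\ell}\,(bh)^2=1+\sqrt{b/\ell}\;h^2 .$$
Split $I$ into $\ell$ copies of $I/\ell$. Every summand of $M$ then has norm at most $1/\ell$, and this remains true after conjugation by $\bar M^{-1/2}$. By the matrix Chernoff bound, $M\succeq\bar M/2$ except with probability $n^je^{-\ell/8}\le n^{-d}$. This gives (4).

*Sensitivity.* The number of selected spheres containing a given point is binomial with mean $\sqrt{b\ell}\ge\ell$. By the scalar Chernoff bound, it exceeds six times its mean with probability at most $2^{-6\ell}$. So $\Delta\le1+6$ except with probability $n^d2^{-6\ell}$. The two failure probabilities sum to less than $2/3$.

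*Radius.* The sum of $bK(r)^4$ over $r=0,\dots,j$ is $n^j\|K_{j,k}\|_4^4$. Hence some $r$ has $\sqrt b\,K(r)^2\ge n^{j/2}\|K_{j,k}\|_4^2/\sqrt{d+1}$. Substitute this into (4). □

### Proof of Theorem 3

Let $\psi(x)=n\mathbf 1[x=0]-1$ on $\mathbb Z_n$. Its moments $\mu_s=\mathrm E\psi^s$ satisfy $\mu_0=1$, $\mu_1=0$, $\mu_2,\mu_4>0$, and $\mu_3=(n-1)(n-2)\ge0$. Put
$$Z(t)=\mathrm E(1+t\psi)^4=\sum_{U\subseteq[4]}\mu_{|U|}t^{|U|},\qquad\kappa(t)=\frac{tZ'(t)}{4Z(t)},\qquad\omega=\frac{n-1}{\sqrt{n+1}}.$$
Equation (1) says $Z(\theta)=n$. The polynomial $Z$ is strictly increasing for $t\ge0$, with $Z(0)=1$ and $Z(1/(\sqrt n+1))>n$. So $\theta$ is unique and $\theta<1/(\sqrt n+1)$. Also $Z(1)=n^3$ and $\kappa(1)=1-1/n$.

*Step 1: The cost of one round.* Giving every $j$-set the value $1/\binom{d-k}{j-k}$ fractionally covers the $k$-sets. Round $k$ therefore chooses at most $(d+1)\binom dk/\binom jk$ sets.

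A source placed on a set $T$ has its original precision operator on functions of the dimensions in $T$, and zero on their orthogonal complement. Summing over all sources and rounds gives $J\succeq\operatorname{diag}(\tau^2)$. By Lemma 1(a), $\mathrm{noise}(\mathcal A)\le\Delta^2$.

By Lemma 2, each scaled source in round $k$ has sensitivity $\lesssim(n+1)^{-k/2}D_{j,k}/\gamma(j,k)$. The round thus contributes $\lesssim\binom dk\omega^k/\gamma(j,k)$ to $\Delta$. It suffices to find, for each $k$, some $j\in\{k,\dots,d\}$ with
$$\binom dk\frac{\omega^k}{\gamma(j,k)}\lesssim(1+\omega\theta)^d. \tag{5}$$

*Step 2: A fourth-moment estimate.* We claim that if $t\in[\theta,1]$, $k\le j\le d$, and $|k-\kappa(t)j|\le1$, then
$$\gamma(j,k)\gtrsim(Z(t)/n)^{j/4}\,t^{-k}. \tag{6}$$
Draw independent sets $U_1,\dots,U_j\subseteq[4]$ with law $\phi(U)=\mu_{|U|}t^{|U|}/Z(t)$. Each element of $[4]$ lies in such a set with probability $\kappa(t)$. Expanding the fourth power of $K_{j,k}(x)=\sum_{|R|=k}\prod_{i\in R}\psi(x_i)$ gives
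$$\frac{t^{4k}\,\|K_{j,k}\|_4^4}{Z(t)^j}=\Pr[\text{each element of }[4]\text{ lies in exactly }k\text{ of the }U_i].$$

We bound this probability by prescribing how often each set occurs. Singletons do not occur. Each $U$ of size two or three occurs $\lfloor j\phi(U)\rfloor$ times. The set $[4]$ occurs as often as needed for element $1$ to appear exactly $k$ times; by symmetry, all four elements then do. The empty set fills the remaining positions.

Every prescribed count is within $17$ of $j\phi(U)$ and is zero when $\phi(U)=0$. The nonzero probabilities, which include $\phi(\varnothing)$ and $\phi([4])$, are bounded below on $[\theta,1]$ by a constant depending on $n$. For $j$ large in terms of $n$, the counts are therefore nonnegative, and Stirling's formula shows that they occur with probability $\Omega_n(j^{-6})$. This proves (6) for large $j$. For bounded $j$, it follows from $\|K_{j,k}\|_4\ge\|K_{j,k}\|_2\ge1$.

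*Step 3: Choosing $j$.* Let $F(t)=(1+\omega t)(n/Z(t))^{1/4}$, so that $F(\theta)=1+\omega\theta$. We use the inequality $\binom dk(\omega t)^k\le(1+\omega t)^d$.

- If $k\le\kappa(\theta)d$, take $j=\lceil k/\kappa(\theta)\rceil$ and $t=\theta$. Then (6) gives (5).
- If $\kappa(\theta)d<k\le(1-1/n)d$, take $j=d$. By continuity, choose $t\in[\theta,1]$ with $\kappa(t)=k/d$. By (6), the left side of (5) is $\lesssim F(t)^d$.
- If $k>(1-1/n)d$, take $j=d$. The point $x=0$ alone gives $\gamma(d,k)\ge n^{-d/2}D_{d,k}$, so the left side of (5) is at most $n^{d/2}(n+1)^{-k/2}$. The AM–GM inequality gives $(n+1)^{-(n-1)/(2n)}\le(1+\omega)/n$. Hence this is at most $((1+\omega)/\sqrt n)^d=F(1)^d$.

*Step 4: $F(t)\le F(\theta)$ for $t\ge\theta$.* The function $Z(t)^{1/4}=\|1+t\psi\|_4$ is convex, so
$$(Z(t)/n)^{1/4}\ge1+\kappa(\theta)(t-\theta)/\theta .$$
It therefore suffices to prove $\kappa(\theta)\ge\omega\theta/(1+\omega\theta)$.

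Put $\alpha=1+(n-1)\theta$, $\beta=1-\theta$, and $s=\sqrt{n+1}$. Then $\alpha+(n-1)\beta=n$ and $\alpha^4+(n-1)\beta^4=n^2$. Also $\kappa(\theta)=(n-1)\theta(\alpha^3-\beta^3)/n^2$. The required inequality becomes
$$(\alpha^3-\beta^3)(s+\alpha-1)\ge\alpha^4+(n-1)\beta^4 .$$
This rearranges to $\alpha^3(s-1)\ge\beta^3(s+n-1)$. Since $s+n-1=(s-1)(s+2)$, we need $(\alpha/\beta)^3\ge s+2$.

For $n\ge3$, we have $\alpha^4\ge n^2-n+1\ge(n+1)^{4/3}$, so $\alpha^3\ge s^2\ge s+2$, while $0<\beta<1$. For $n=2$, we have $\theta>1/3$, so $(\alpha/\beta)^3>8>s+2$.

This proves (5). The comparison with symmetric strategies follows from Theorem 2 and $(n-1)\theta<\sqrt n-1$. □

### Proof of Theorem 4

*The bound.* We may assume that $\mathcal A$ spans all functions. Let $\rho_i=\rho_p(n_i)$, $\Theta=\operatorname{diag}(\rho(\chi))$, and $H=\Theta J\Theta$. Jensen's inequality, applied to the spectral distribution of $H^{-1}$ at the unit vector $\chi$, gives
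$$\langle\chi,H^{p/2}\chi\rangle\ \ge\ \langle\chi,H^{-1}\chi\rangle^{-p/2}=\rho(\chi)^p\,v(\chi)^{-p/2}.$$

The Gram matrix $G$ of the vectors $\Theta a$, for $a\in\mathcal A$, has the same nonzero eigenvalues as $H$. Since $u\mapsto u^{p/2}$ is concave, $\operatorname{tr}G^{p/2}\le\sum_aG_{aa}^{p/2}$. Hypercontractivity gives $G_{aa}=\|\Theta a\|_2^2\le\|a\|_p^2$. Together,
$$\sum_\chi\rho(\chi)^p\,v(\chi)^{-p/2}\ \le\ \operatorname{tr}H^{p/2}\ \le\ \mathrm E_x\sum_a|a(x)|^p\ \le\ \Delta^p. \tag{7}$$
Apply Lemma 1(b) with $y_i=\rho_i^p$ and raise both sides to the power $2/p$. For $p=2$, the last step of (7) also holds with the Gaussian sensitivity.

*Comparison with the Gaussian rate.* Write $m=n-1$. Then $\rho_{4/3}(n)^2=1/(1+\sqrt m+1/\sqrt m)$, so
$$\lambda_{4/3}(n)=\Big(1+\big[(1+2/m)(1+m^{-1/2}+1/m)\big]^{-2/3}\Big)^{3/2}.$$
This increases with $n$. At $n=2,3,4,8$ it exceeds $1.36$, $1.6$, $1.76$, and $2$, respectively. The value $2n/(n+1)$ is $4/3$ at $n=2$, is $3/2$ at $n=3$, is at most $1.75$ for $n\le7$, and is always below $2$.

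*Large cardinality.* Write $2/p=2-\eta$ with $0<\eta<1$. For $m\ge2$,
$$\rho_p(n)^2=m^{1-2/p}\,\frac{1-m^{-\eta}}{1-m^{-(2-\eta)}}. \tag{8}$$
Consequently
$$\frac{m\,\rho_p(n)^p}{(n+1)^{p/2}}\ \ge\ \Big(\frac{m(1-m^{-\eta})}{n+1}\Big)^{p/2}\ \ge\ \frac{m(1-m^{-\eta})}{n+1}.$$
For large $n$, take $\eta=\ln\ln m/\ln m$. Then $\lambda_p(n)\ge(2-O(1/\ln n))^{2-\eta}=4-O(\ln\ln n/\ln n)$. □

### Proof of Theorem 5

By adding the base cuboid with weight tending to zero, we may assume that $\mathcal A$ spans all functions. Let $V$ be the maximum of $v$ over the cells of $\mathcal L$. Put $m_i=n_i-1$ and $m_S=\prod_{i\in S}m_i$. Set $\eta=1/\ln(ed/k)\in(0,1)$ and $2/p=2-\eta$.

Exactly $m_S$ characters have support $S$. For $S\in\mathcal L$, equation (2) shows that their values $v(\chi)$ sum to at most $n_S^2V$. By Jensen's inequality, they contribute to the left side of (7) at least
$$V^{-p/2}\prod_{i\in S}g_i^{p/2},\qquad\text{where}\quad g_i=\rho_p(n_i)^2\,m_i^{1+2/p}/n_i^2 .$$
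By (8) and the concavity of $u\mapsto1-m_i^{-u}$,
$$g_i\ge\Big(\frac{m_i}{n_i}\Big)^2\frac{\eta}{2-\eta}\ge\frac\eta8 .$$
This also holds for $n_i=2$, because $p-1=\eta/(2-\eta)$.

Summing over $S\in\mathcal L$ in (7) gives $\Delta^2V\ge|\mathcal L|^{2-\eta}(\eta/8)^k$. Finally, $|\mathcal L|\le(ed/k)^k$ implies $|\mathcal L|^\eta\le e^k$, and $8e<22$. □
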